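# Modularity with Biological Constraints: Cell Types for Nonlinear Tasks from Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Brains give different computations to different cell types. Nonnegativity and energy efficiency are known to explain this when the neural code is linear in the task factors. Here we prove that they explain it for arbitrary nonlinear computations, and from very little experience. We study a fully connected one-hidden-layer ReLU network that performs $k$ tasks on $k$ finite-valued factors, with its inputs and outputs mixed by unknown rotations. Our main theorem concerns networks with a linear skip connection and stimuli in general position. After $O(k\log k)$ random examples, every network that fits them with least weight energy is exactly modular: each neuron reads one factor and serves one task. It then makes no error on any of the exponentially many unseen combinations. One training set achieves this for all tasks at once, and polynomially many examples suffice even when the factors are strongly correlated. We show that $k$ examples are too few, and that dropping the skip connection or general position can make exponentially many necessary. When all combinations of independent scalar factors are experienced, a small activity cost removes the need for the skip connection.

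## 1 Introduction

Entorhinal cortex uses grid cells for an animal's own position (Hafting et al., 2005) and a separate population for its position relative to objects (Høydal et al., 2019). Elsewhere, single neurons mix many variables (Rigotti et al., 2013). Whittington et al. (2023) proposed that separation is what a nonnegative, energy-efficient network does when its task factorises. They proved this for linear codes of independent factors, and Dorrell et al. (2025) found the exact condition for linear codes of dependent factors.

Cell types, however, perform nonlinear computations, and the linear argument does not carry over. A corrigendum to Whittington et al. (2023) shows that their theorem is false for unrestricted nonlinear codes. The evidence for modularity in nonlinear tasks has come from simulation.

Machine learning adds a second question. Modules are wanted because they should handle new combinations of familiar parts. But a learner sees a vanishing fraction of all combinations, and a wide network can memorise them or exploit their accidental correlations. Guarantees of compositional generalisation therefore usually build the modules into the architecture (Wiedemer et al., 2023; Schug et al., 2024). Can energy alone create them?

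In this paper we 1) prove that weight and activity energy make ReLU networks modular for every nonlinear task on independent scalar factors; 2) extend this, with a skip connection, to multidimensional factors and all convex losses; 3) prove that $O(k\log k)$ random examples already force exact modularity and exact compositional generalisation; 4) prove the same for correlated factors with polynomially many examples; 5) show by counterexample that the two structural assumptions behind 3) and 4) cannot be dropped; 6) draw consequences for path integration and mixed selectivity.

Appendix A.2 relates these results to earlier work.

## 2 Nonlinear modularity with biological constraints

**Factorised tasks.** There are $k\ge2$ factors. Factor $j$ takes values in a finite subset $X_j$ of the unit ball of $\mathbb R^{d_j}$, $d_j\ge1$, which it affinely spans. A stimulus is $x=(x_1,\dots,x_k)\in X=\prod_jX_j$, drawn from a distribution $P$. The target is
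$$f(x)=\big(f_1(x_1),\dots,f_k(x_k)\big),$$
where the functions $f_j:X_j\to\mathbb R^{m_j}$ are arbitrary.

**Networks and their energy.** Write $t_+=\max(t,0)$. The network has firing rates $z=(Ux+b)_+$ and output $F(x)=Wz+Ax+b'$. Its energy is
$$\mathcal E=\underbrace{\|U\|_F^2+\|W\|_F^2}_{\text{weights}}+\underbrace{\beta\,\mathbb E\|z\|^2}_{\text{activity}}+\underbrace{2\gamma\|A\|_*}_{\text{skip connection}},$$
where $\|\cdot\|_*$ is the nuclear norm. A *plain network* has $A=0$. In a *skip network*, $A$ is learned and $0\le\gamma<1$. Passing the linear map $A$ through hidden neurons costs $2\|A\|_*$ in weights, so $\gamma<1$ says that the direct route is cheaper. The usual unpenalised skip connection is $\gamma=0$. The width may be any number at least $\sum_j|X_j|m_j$.

The energy is unchanged by orthogonal transformations of the input and of the output. All results therefore hold when the network sees $Dx$ and must produce $D'f(x)$, for unknown orthogonal $D$ and $D'$. We work in the factor coordinates, which the network is never told.

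Neuron $i$ has input weights $u_i=(u_{i1},\dots,u_{ik})$ and output weights $w_i=(w_{i1},\dots,w_{ik})$. It has *type* $j$ if both vanish outside block $j$. A network is *modular* if every neuron has a type.

**Theorem 1.** Let the factors be scalar and independent, with every value having positive probability. There is a $\beta_0>0$, depending only on $X$ and $P$, with the following property. For $0<\beta\le\beta_0$ and any tasks $f_1,\dots,f_k$, every plain network of least energy that computes $f$ on $X$ is modular. (Proof in Appendix A.3.2.)

**Intuition.** Freeze every factor except the $j$-th. The frozen inputs act as biases, so what remains is a network for task $j$ that uses only the weights $u_{ij}$ and $w_{ij}$. Squared norms add over blocks, so these $k$ networks together use no more weight energy than the original. It remains to show that splitting a mixed neuron gives a strict saving. If the neuron is substantially rectified, we find the saving in the weights. If it is almost linear, it needs a high baseline rate, and the saving is in activity. This last case is the mechanism of Whittington et al. (2023).

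Theorem 1 uses the ReLU network and penalties of their simulations, but it needs scalar factors and zero error. A skip connection removes both restrictions.

**Theorem 2.** Let the factors be independent and of any dimensions, with every value having probability at least $p>0$. Let $0\le\beta\le p(1-\gamma)/4$, and let each loss $\mathcal L_j(\cdot,v):\mathbb R^{m_j}\to[0,\infty]$ be convex. Then every skip network that attains a finite minimum of
$$\mathcal E+\sum_j\mathbb E\,\mathcal L_j\big(F_j(x),x_j\big)$$
is modular. (Proof in Appendix A.3.3.)

This covers squared error, cross-entropy and zero-error constraints. The saving now has a simple source. Suppose that a neuron is driven more strongly by factor 1 than by factor 2. At one of the two extremes of factor 1, factor 2 cannot push it across threshold. There it is affine in factor 2, and the skip connection does that job more cheaply.

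## 3 Modularity in machines: exact compositional generalisation

Both theorems use every combination of factor values. We now ask for zero error only on a training set $S$ of $n$ independent draws from $P$. We set $\beta=0$, so the objective depends on the training set alone. We make two assumptions.

1. **No factor is determined by the others.** For some $p>0$, $P$ has full support and $P(x_j=v\mid x_{-j})\ge p$ for all $j$, $v$ and $x_{-j}$.
2. **Stimuli are in general position.** Any $d_j+1$ points of $X_j$ are affinely independent. Let $\kappa\ge1$ be such that $\|u\|\le\kappa\max_{v\in H}|u\cdot v+b|$ for every such set $H$ and all $u,b$.

The first assumption allows strong correlation. For example, each factor may copy one hidden coin with probability $0.99$. The second holds for all scalar factors, one-hot codes and points on a circle. It holds almost surely for points drawn independently from a density.

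Let $\mathcal E^*$ be the sum, over $j$, of the least energy of a skip network that computes $f_j$ alone. We measure mixed selectivity by
$$\mathrm{Mix}=\sum_{i:\,u_i\ne0}\|w_i\|\,\|u_i\|\Big(1-\max_j\frac{\|u_{ij}\|^2}{\|u_i\|^2}\Big).$$

**Theorem 3.** There are an absolute constant $c$ and a number $C_0$, polynomial in $\kappa$, $1/p$ and $1/(1-\gamma)$, with the following property. Let $0<\alpha\le1/2$, and suppose that
$$n\ge C_0\,k\log(k/\alpha)\ \text{ for independent factors},\qquad n\ge C_0\,k^{c}\log(k/\alpha)\ \text{ in general}.$$
Then with probability at least $1-\alpha$, simultaneously for all tasks $f_1,\dots,f_k$, every skip network that fits $f$ on $S$ satisfies
$$\mathcal E\ \ge\ \mathcal E^*+\frac{p(1-\gamma)}8\,\mathrm{Mix},\qquad \max_{x\in X}\|F(x)-f(x)\|\ \le\ 3k^{3/2}\sqrt{\mathcal E\cdot\mathrm{Mix}}.\tag{1}$$
The least energy of such a network is $\mathcal E^*$. Every network attaining it is modular and has zero error on all of $X$. (Proof in Appendices A.3.4 and A.3.5.)

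**Intuition.** We can no longer freeze the other factors, since typically no two examples agree on them. Instead we average over the examples with $x_j=v$, reweighted to undo correlations. Small sampling errors are not automatically harmless. Giving a neuron a stray input of size $\delta$ costs only about $\delta^2$, so any benefit of order $\delta$ would destroy modularity. The proof removes all first-order benefit. Away from the neuron's threshold, it does so by making certain weighted means exactly equal. At the threshold, general position lets us absorb the sampling error into a random change of the neuron's weights. This change has mean zero, so its cost is second order.

The guarantee covers combinations that are exponentially unlikely under $P$. Taking $f_j=0$ also shows that an irrelevant factor receives exactly zero weight, even when it is highly predictive of the other targets.

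**Plain networks.** Suppose that each task alone has a least-energy skip network with $A=0$. Then plain networks attain $\mathcal E^*$, so Theorem 3 holds for them too. This includes every scalar function of a scalar factor that is not strictly monotone (Appendix A.3.6).

**Approximate minimisers.** By (1), nearly optimal networks are nearly modular. For instance, add $\beta$ times the mean of $\|z\|^2$ on the training set to the objective. Some modular minimiser has $z_i\le2\|u_i\|$ and $\|u_i\|=\|w_i\|$ for all $i$, so it pays at most $2\beta\mathcal E^*$ extra. Every minimiser of the new objective therefore has $\mathrm{Mix}\le16\beta\mathcal E^*/(p(1-\gamma))$.

**Limits.** For independent factors the number of examples is optimal up to the logarithm. Neither the skip connection nor general position can simply be omitted.

**Theorem 4.** Let $\beta=0$ and let the width be unrestricted. In each case below, every least-energy network that fits $S$ makes an error somewhere on $X$.

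- **(a)** The network is a skip network, no $f_j$ is affine, and $n\le k$.
- **(b)** The network is plain, $X_j=\{-1,0,1\}$, and $f_j(v)=v+v_+$.
- **(c)** The network is a skip network, $X_1$ is a cross of seven points in the plane with a suitable task $f_1$, and the other factors are bits with $f_j=0$.

In (b) and (c), $P$ is uniform, $n\le e^{k/400}$, and the claim holds with probability tending to one as $k\to\infty$. (Proof in Appendix A.3.6.)

## 4 Modularity in brains: cell types for nonlinear computations

**Path integration.** Suppose that a circuit tracks several variables, such as its own position and its displacement from each of several objects. Each action $a$ updates them by maps $f_j^a:X_j\to X_j$. As in Whittington et al. (2023), let the weights depend on the action. Train each action's weights on single steps from a common set $S$ of states.

Theorem 3 holds for all tasks at once, so it covers all actions. At least energy, feeding the output back to the input tracks the state exactly, from any start and for any sequence of actions. Each skip matrix is block diagonal, so neurons of different types never influence one another. The input codes are given here. The result explains why the populations separate, and does not predict the shape of their tuning curves.

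**Correlation need not cause mixing.** Rewards warp grid fields in some experiments (Boccara et al., 2019) but not in others (Butler et al., 2019). Dorrell et al. (2025) argued from linear models that what matters is which combinations occur, rather than whether the variables are independent. Theorem 3 proves a nonlinear form of this claim for weight energy. As long as no factor is determined by the rest, enough experience produces exactly separate populations.

**Experience.** Whittington et al. (2023) suggested that tasks with few trial types may be solved without factorising them. Theorems 3 and 4(a) locate a transition in our model. With $k$ independent factors and nonlinear tasks, the cheapest circuit fails to generalise after $k$ trial types. It is modular and generalises perfectly after order $k\log k$.

## 5 Discussion

**Which energy matters?** Weight energy penalises the mixing of nonlinear computations, but is indifferent to rotations of linear ones. Linear computations need a second pressure, which is activity energy in Theorem 1 and the skip connection in Theorems 2 and 3. Theorem 4(b) shows what can happen with neither. Almost linear neurons rotate at no cost, and use their thresholds to memorise individual examples.

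**What remains open.** Our results describe global minima, and we do not prove that gradient descent finds them. They assume finite-valued factors, orthogonal mixing and one hidden layer. Depth may change the answer, since weight decay in deep networks favours narrow bottlenecks (Jacot, 2023). We have not optimised the polynomials in Theorem 3, and we do not know whether its logarithm is needed. In Theorem 1, $\beta_0$ depends on $k$, and multidimensional factors are not covered.

## 6 Conclusion

For a factorised task, the least energy of one rectifying network is the sum of the least energies of its parts, and only modular networks attain it. We proved this for arbitrary nonlinear component tasks. With a skip connection and stimuli in general position, it holds from a small random sample of combinations, even when the factors are correlated. In this setting the same cost produces both functional cell types and compositional generalisation.

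## A Appendix

### A.1 Definitions

**Neurons and lines.** A neuron is $z=\ell_+$ with $\ell(x)=u\cdot x+b$. For a single neuron, $u_j$ denotes block $j$ of $u$. Put
$$\rho^2=\|u\|^2+\beta\,\mathbb Ez^2,\qquad \delta^2=\|u\|^2-\max_j\|u_j\|^2,\qquad r_j=\max_{v\in X_j}u_j\cdot v-\min_{v\in X_j}u_j\cdot v .$$
When analysing one neuron we relabel the factors so that $r_1$ is largest. We then put $\delta_1^2=\sum_{j\ne1}\|u_j\|^2\ge\delta^2$.

A *$j$-line* is obtained by fixing a context $y=x_{-j}$ and varying $x_j$. Averaging over contexts gives the operator
$$M_jh(v)=\mathbb E\,h(v,x_{-j}).$$
A function is *additive* if it is a sum of functions of single factors.

**Cost of one task.** For a function $g$ on $X_j$, let $\|g\|_j$ be half the least energy of a network on $X_j$ that computes $g$. The network is plain or skip according to the theorem in question. Rescaling each neuron gives
$$\|g\|_j=\min\Big\{\sum_i\|w_i\|\rho_i+\gamma\|A\|_*\Big\}.$$
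We call the expression in braces the *cost* of a network. The quantity $\|g\|_j$ is a seminorm that vanishes on constants, and $\|wg\|_j\le\|w\|\,\|g\|_j$ for scalar $g$.

The minimum is attained with at most $|X_j|m_j$ neurons. Indeed, a neuron with $u=0$ or $b<-\|u\|$ is constant. Lowering a bias $b>\|u\|$ to $\|u\|$ subtracts a constant and does not raise $\rho$. So, modulo constants, the least plain cost is the gauge of the convex hull of the compact set
$$\{wz/\rho:\|w\|=\|u\|=1,\ |b|\le1\}.$$
This set spans the space by Lemma 1, and Carathéodory's theorem gives the count. The remaining minimisation over $A$ is continuous and coercive.

**Standard inequalities.** We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and use $\|YZ\|_{\psi_1}\le\|Y\|_{\psi_2}\|Z\|_{\psi_2}$. Let $\bar Y$ be the mean of $N$ independent copies of a centred variable $Y$. For an absolute $c_0>0$ (Vershynin, 2018, Chapter 2),
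$$\Pr(|\bar Y|>t\|Y\|_{\psi_2})\le2e^{-c_0Nt^2},\qquad \Pr(|\bar Y|>t\|Y\|_{\psi_1})\le2e^{-c_0N\min(t,t^2)}.$$
The second is Bernstein's inequality. We also use the inequalities of Hoeffding and McDiarmid.

Finally, let $\xi$ consist of independent centred blocks, each of norm at most $R$. Then
$$\|a\cdot\xi\|_{\psi_2}=O(R\|a\|),\qquad \|\xi^TG\xi-\mathbb E\,\xi^TG\xi\|_{\psi_1}=O(R^2\|G\|_F).\tag{2}$$
The second bound is the Hanson–Wright inequality of Adamczak (2015). Its hypothesis is sub-Gaussian concentration of convex Lipschitz functions, which here is Talagrand's inequality (Ledoux, 2001, Chapter 4).

### A.2 Related work

#### A.2.1 Modularity from biological constraints

The objective and the question are due to Whittington et al. (2023). Dorrell et al. (2025) give necessary and sufficient conditions for linear autoencoders on arbitrary datasets, and list nonlinear settings as future work. Dorrell et al. (2026) extend the linear result to non-orthogonal mixing. They also give convex formulations of nonlinear problems and analyse ON–OFF coding of one variable. These works do not prove modularity for nonlinear tasks.

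#### A.2.2 Networks of least weight norm

The cost $\|\cdot\|_j$ with $\beta=0$ is the standard representation cost (Savarese et al., 2019; Ongie et al., 2020). Shenouda et al. (2024) and Nakhleh et al. (2024) show that it encourages outputs with a common input to share neurons. We obtain the opposite conclusion when the outputs depend on different factors. Multivariate minimisers are understood for some special datasets (Ardeshir et al., 2023; Zeno et al., 2023).

The closest recovery results concern planted networks. Wang et al. (2022) recover a linear neuron, or one normalised ReLU neuron, from linearly many Gaussian examples. For general multi-neuron teachers they give a sufficient condition on the data. Akiyama and Suzuki (2021) treat teachers with orthogonal neurons. Theorem 3 assumes nothing about the component networks, which need not even be unique.

#### A.2.3 Compositional generalisation

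Wiedemer et al. (2023), Schug et al. (2024) and Boopathy et al. (2024) analyse models with built-in compositional structure. Jarvis et al. (2023) and Lippl and Stachenfeld (2025) identify failures of linear and kernel models. Redhardt et al. (2025) find empirically that fully connected networks generalise on a richer family of tasks, and prove that compact solutions exist. We know of no earlier proof that an unstructured network is forced to be exactly modular on all factorised nonlinear tasks by polynomially many examples.

#### A.2.4 Borrowed tools

The reweighting in Appendix A.3.5 combines inverse-probability weights, calibration from survey sampling (Deville and Särndal, 1992), and cross-fitting (Chernozhukov et al., 2018).

### A.3 Details of derivations

#### A.3.1 Proof that splitting neurons splits the network

**Lemma 1.** For $\beta\le1$ and scalar $g$, we have $\|g\|_j\le C\max|g|$. Here $C$ is polynomial in $q=|X_j|$ and $1/d$, where $d$ is the least distance between points of $X_j$.

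**Proof.** Let $G$ be a standard Gaussian vector. With positive probability, $\|G\|\le2\sqrt q$ and $|G\cdot(v-v')|\ge d/q^2$ for all distinct $v,v'$. So along some unit vector the points are $s$-separated, with $s=d/(2q^{5/2})$. Let $t$ be the coordinate along this vector, measured from a given point. The indicator of that point is $[(t+s)_+-2t_++(t-s)_+]/s$, which costs $O(1/s)$. Sum over the points. ∎

Under general position, $d\ge1/\kappa$. To see this, take $d_j+1$ points including $v$ and $v'$, and interpolate the value 1 at $v$ and 0 at the others.

Call linear maps $Q_j$, from functions on $X$ to functions on $X_j$, *admissible* if each $Q_j$ fixes functions of $x_j$ and sends functions of any one other factor to constants. The $M_j$ are admissible.

**Lemma 2.** Suppose that the $Q_j$ are admissible and that, for some $\eta>0$, every neuron satisfies
$$\sum_j\|Q_jz\|_j^2\le\rho^2-\eta\delta^2.\tag{3}$$
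Then every network satisfies
$$2\sum_j\|Q_jF_j\|_j\le\mathcal E-\eta\sum_{i:\,\rho_i>0}\|w_i\|\delta_i^2/\rho_i,$$
where $\rho_i$ and $\delta_i$ are the values of $\rho$ and $\delta$ for neuron $i$. The left side is strictly less than $\mathcal E$ unless the network is modular.

**Proof.** Up to a constant, $Q_jF_j(v)=\sum_iw_{ij}Q_jz_i(v)+A_{jj}v$. The diagonal blocks satisfy $\sum_j\|A_{jj}\|_*\le\|A\|_*$. For a neuron with $\rho>0$ and output weights $w$, Cauchy–Schwarz gives
$$2\sum_j\|w_j\|\,\|Q_jz\|_j\le2\|w\|\sqrt{\rho^2-\eta\delta^2}\le\|w\|^2+\rho^2-\eta\|w\|\delta^2/\rho.$$
Summing over neurons proves the inequality.

Suppose that the left side of the lemma equals $\mathcal E$. Then every neuron has $\|w\|=\rho$ and $\delta=0$. So it depends on at most one factor $j$, and $Q_lz$ is constant for $l\ne j$. Its contribution is at most $2\|w_j\|\rho$, which forces $\|w_j\|=\|w\|$. ∎

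The left side is the energy of a modular network, obtained by placing optimal networks for the functions $Q_jF_j$ side by side. We call it the *split network*. Each of our positive results follows by proving (3), in which the tasks do not appear.

#### A.3.2 Proof of modularity in plain networks

**Proof of Theorem 1.** Here $c$ denotes positive constants that depend only on $X$ and $P$. Assume $\beta\le1$.

*The operators.* Let $\nabla_j$ take the value at $x_j=\max X_j$ minus the value at $x_j=\min X_j$. If $|X_l|\ge3$, fix an interior value $v^*=\theta\min X_l+(1-\theta)\max X_l$ of $X_l$, and put
$$\Delta_lh=\theta\,h|_{x_l=\min X_l}+(1-\theta)\,h|_{x_l=\max X_l}-h|_{x_l=v^*}.$$
If $|X_l|=2$, put $\Delta_l=0$. A *$(j,l)$-slice* fixes all factors except $j$ and $l$. With $\tau=\min_xP(x)/(8k)$, define
$$Q_jh(v)=M_jh(v)+\tau v\sum_{l\ne j}\ \sum_{(j,l)\text{-slices}}\nabla_j\Delta_lh .$$
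The double sum vanishes on functions of one factor, so the $Q_j$ are admissible. If $F=f$, the split network also computes $f$. By Lemma 2, it suffices to prove (3).

*One neuron for each line.* The operators are unchanged by reflecting coordinates, so assume that all $u_j\ge0$. Call a line *silent* if $\ell<0$ all along it, and *active* if $\ell>0$ all along it. In a slice,
$$\nabla_j\Delta_lz=\Delta_lz|_{x_j=\max X_j}-\Delta_lz|_{x_j=\min X_j}.$$
This has absolute value at most $2u_j$, because $0\le\nabla_jz\le2u_j$. By convexity, both terms on the right are nonnegative. Each vanishes unless $\ell$ changes sign along its $l$-line.

So a positive value implies that the slice contains a silent $j$-line, and a negative value implies that it contains an active one. Assign the value to such a line. Let $D_y$ be the total assigned to line $y$. Then
$$Q_jz=\sum_yP(y)\,g_y,\qquad g_y(v)=z(v,y)+\frac{\tau D_y}{P(y)}\,v,\qquad \Big|\frac{\tau D_y}{P(y)}\Big|\le\frac{u_j}4 .$$

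Up to a constant, each $g_y$ is a single neuron $z_y$ that vanishes at $\min X_j$ and has input weight $\sigma_y\in[0,u_j]$:

- On a silent line, $z_y$ is linear with $\sigma_y\le u_j/4$.
- On an active line, it is linear with $\sigma_y=u_j-\tau|D_y|/P(y)$.
- On any other line, it is $z(\cdot,y)$.

Therefore
$$\|Q_jz\|_j^2\le\sum_yP(y)\|g_y\|_j^2,\qquad \|g_y\|_j^2\le\sigma_y^2+\beta\,\mathbb Ez_y^2,\qquad z_y\le z_j^0:=u_j(x_j-\min X_j).$$

Since $z_j^0\le2u_j$, and $z_y\le z(\cdot,y)$ on lines that are not silent, we obtain the bounds
$$\|g_y\|_1^2\le u_1^2+\beta\,\mathbb E\,z(x_1,y)^2,\qquad \|g_y\|_j^2\le(1+4\beta)u_j^2\quad(j\ne1).\tag{4}$$
On silent lines we have the better bound $\|g_y\|_j^2\le5u_j^2/16$. By independence, the bounds (4) average and sum to $\rho^2+4\beta\delta_1^2$. This proves (3) if $\delta_1=0$.

Otherwise choose $l\ne1$ with $u_l$ largest. Then $\delta_1^2\le ku_l^2$, and $u_1\ge cu_l$ because $r_1\ge r_l$. Put $Z=\sum_jz_j^0$ and write $\ell=Z-h$. Fix a small constant $\epsilon>0$.

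*Case 1: $h\le\epsilon u_l$.* Here $z^2\ge Z^2-2\epsilon u_lZ$, and $Z\le kr_1\le2ku_1$. For small $\epsilon$,
$$\mathbb Ez^2\ge\sum_j\mathbb E(z_j^0)^2+2\,\mathbb Ez_1^0\,\mathbb Ez_l^0-4\epsilon ku_1u_l\ge\sum_j\mathbb E(z_j^0)^2+cu_1u_l .$$
Hence $\sum_j\|Q_jz\|_j^2\le\|u\|^2+\beta\sum_j\mathbb E(z_j^0)^2\le\rho^2-c\beta\delta_1^2$.

*Case 2: $h>\epsilon u_l$.* We find one line that improves on (4) by $cu_l^2$. Consider the $l$-line with all other factors at their minima. Along it, $\ell$ runs from $-h$ to $h'=r_l-h$. If $h'<0$, it is silent and we are done. Otherwise there are three possibilities.

- If $|X_l|=2$, then $g_y$ is affine with slope at most $(1-\epsilon/2)u_l$.
- If $h'\le\epsilon u_l$, then Lemma 1 gives $\|g_y\|_l\le u_l/2$ for small $\epsilon$.
- If neither holds, consider the $(1,l)$-slice through this line. At $x_1=\max X_1$ we have $\ell\ge r_1-h\ge h'>0$. So $\nabla_1\Delta_lz=-\min(\theta h,(1-\theta)h')\le-cu_l$. The active 1-line that receives this value has $\sigma_y^2\le u_1^2-cu_1u_l$.

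In each case $\sum_j\|Q_jz\|_j^2\le\rho^2+(4\beta k-c)u_l^2$. Choosing $\beta_0$ small proves (3). ∎

#### A.3.3 Proof of modularity in skip networks

Put $\eta_0=p(1-\gamma)/2$.

**Lemma 3.** Suppose that $P(x_j=v\mid x_{-j})\ge p$ always, and that $\beta\le\eta_0/2$. Then every neuron satisfies $\|M_jz\|_j\le(1-\eta_0)\|u_j\|$ for $j\ne1$.

**Proof.** Call a $j$-line *crossing* if $\ell$ takes both strict signs on it. On a crossing line $z\le2\|u_j\|$, so the restriction of $z$ costs at most $(1+2\beta)\|u_j\|$. On any other line the restriction is affine and costs at most $\gamma\|u_j\|$.

Condition on all factors except $1$ and $j$. The line is crossing exactly when $u_1\cdot x_1$ lies in a certain open interval of length $r_j$. Since $r_j\le r_1$, one of the two extreme values of $u_1\cdot x_1$ lies outside this interval. That value has conditional probability at least $p$. So the mean cost is at most
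$$[(1-p)(1+2\beta)+p\gamma]\,\|u_j\|\le(1-\eta_0)\|u_j\|.\qquad∎$$

**Proof of Theorem 2.** By Jensen's inequality and independence, $\|M_1z\|_1^2\le\|u_1\|^2+\beta\,\mathbb Ez^2$. With Lemma 3, this gives (3) for $Q_j=M_j$ and $\eta=\eta_0$. Also $M_jF_j=\mathbb E[F_j\mid x_j]$, so by convexity the split network has no larger loss. By Lemma 2 it has smaller energy unless the original network is modular. ∎

#### A.3.4 Proof that balanced training sets force modularity

In this subsection and the next, $\beta=0$ and the assumptions of Section 3 hold. In particular $d_j<|X_j|\le1/p$. Define the inverse-probability weights
$$s_{jv}(x)=\frac{\mathbb 1[x_j=v]}{P(x_j=v\mid x_{-j})}\in[0,1/p],\qquad\text{so that}\quad\mathbb E[s_{jv}h]=M_jh(v).$$
Let $\xi(x)$ be the vector listing the constant 1, all the centred indicators $\mathbb 1[x_j=v]-P(x_j=v)$, and all the $s_{jv}-1$. Let $K\ge1$ be such that, for all $a$ and $G$,
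$$\|a\cdot\xi\|_{\psi_2}\le K\|a\|,\qquad\|\xi^TG\xi-\mathbb E\,\xi^TG\xi\|_{\psi_1}\le K\|G\|_F.\tag{5}$$
Since $\|\xi\|^2=O(k/p^2)$, we can always take $K=O(k/p^2)$. For independent factors, (2) gives $K=O(1/p^2)$.

Below, $C$ denotes quantities bounded by a fixed power of $2K\kappa/\eta_0$. Both cases of Theorem 3 follow once we prove it for $n\ge Ck\log(k/\alpha)$.

For a unit vector $u$, put $T_u=u\cdot(x-\mathbb Ex)$. Then $|T_u|\le2\sqrt k$, and $\|T_u\|_{\psi_2}\le C$ by (5).

Call $S$ *$\epsilon$-balanced* if there are probability measures $\nu_{jv}$ on $\{x\in S:x_j=v\}$ for which the maps $Q_jh(v)=\nu_{jv}(h)$ have three properties.

- **(B1)** The $Q_j$ are admissible.
- **(B2)** For all $j,v$ and every unit $u$ with $u_j=0$, the laws of $T_u$ under $\nu_{jv}$ and under $P$ are within $\epsilon$ in the Wasserstein distance $W_2$.
- **(B3)** For every factor $i$, function $t:X_i\to\mathbb R$ and unit $u$ with $u_i=0$, the function $\varphi=(t(x_i)+T_u)_+-t(x_i)_+$ satisfies
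$$\sum_j\min_{c_j\in\mathbb R}\sum_{v\in X_j}\big(Q_j\varphi(v)-M_j\varphi(v)-c_j\big)^2\le\epsilon^2.$$

**Lemma 4.** If $S$ is $\epsilon$-balanced with $\epsilon=1/C$ small enough, then (3) holds with $\eta=\eta_0/4$.

**Proof.** The case $\delta_1=0$ follows from (B1). Otherwise $u_1\ne0$, and we write $\ell=t(x_1)+T$, where $T=\sum_{j\ne1}u_j\cdot(x_j-\mathbb Ex_j)$.

*The factors $j\ne1$.* Both $Q_j$ and $M_j$ send $t(x_1)_+$ to a constant. Apply (B3), rescaled by $\delta_1$, together with Lemmas 1 and 3. This gives
$$\Big(\sum_{j\ne1}\|Q_jz\|_j^2\Big)^{1/2}\le(1-\eta_0+C\epsilon)\,\delta_1.\tag{6}$$

*Factor 1.* For $v\in X_1$, let $T_v$ have the law of $T$ under $\nu_{1v}$. Realise all the $T_v$ as quantile functions of one uniform variable. This coupling is optimal for $W_2$, so (B2) gives
$$\|T_v-T_{v'}\|_{L^2}\le2\epsilon\delta_1,\qquad\|T_v\|_{L^2}\le C\delta_1 .$$
By (B1), the $T_v$ have the same mean. Move this mean into the constant term of $t$. The bounds persist, $\mathbb ET_v=0$, and
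$$Q_1z(v)=\mathbb E\,(t(v)+T_v)_+ .$$

Let $H$ consist of $d_1+1$ points of $X_1$ at which $|t|$ is smallest. By general position,
$$|t(v)|\ge\|u_1\|/\kappa\qquad\text{for }v\notin H.\tag{7}$$
Let $\Lambda$ be the random affine function with $\Lambda(v)=T_v$ for $v\in H$, and let $\lambda$ be its gradient. It depends linearly on the $T_v$, so $\mathbb E\Lambda=0$ and $\mathbb E\lambda=0$.

Fix $v_0\in H$. We have $\|\lambda\|\le\kappa\max_{v\in H}|T_v-T_{v_0}|$, and $|\Lambda(v)-T_v|\le2\|\lambda\|+|T_{v_0}-T_v|$ for all $v\in X_1$. Hence
$$\mathbb E\|\lambda\|^2\le C\epsilon^2\delta_1^2,\qquad\|\Lambda(v)-T_v\|_{L^2}\le C\epsilon\delta_1.\tag{8}$$
The function $g(v)=\mathbb E\,(t(v)+\Lambda(v))_+$ is a finite mixture of neurons on $X_1$. Because $\mathbb E\lambda=0$,
$$\|g\|_1^2\le\mathbb E\|u_1+\lambda\|^2\le\|u_1\|^2+C\epsilon^2\delta_1^2 .$$

On $H$, the function $g$ equals $Q_1z$. For $v\notin H$, set
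$$\chi(y)=(t(v)+y)_+-t(v)_+-y\,\mathbb 1[t(v)>0].$$
Both $T_v$ and $\Lambda(v)$ are centred, so $Q_1z(v)-g(v)=\mathbb E[\chi(T_v)-\chi(\Lambda(v))]$. The function $\chi$ is 1-Lipschitz and vanishes for $|y|\le|t(v)|$. Thus
$$|\chi(y)-\chi(y')|\le|y-y'|\min\Big(1,\frac{|y|+|y'|}{|t(v)|}\Big).$$
Cauchy–Schwarz, (7), (8) and Lemma 1 now give $\|Q_1z-g\|_1\le C\epsilon\min(\delta_1,\delta_1^2/\|u_1\|)$. Add this to $\|g\|_1$ and square. Use the second entry of the minimum in the cross term with $\|u_1\|$, and the first elsewhere. We obtain
$$\|Q_1z\|_1^2\le\|u_1\|^2+C\epsilon\delta_1^2 .$$
Together with (6), this proves the lemma. ∎

**Proof of Theorem 3 for balanced $S$.** If the network fits $S$, then $Q_jF_j=f_j$. Lemmas 2 and 4 give the first inequality in (1). The split network attains $\mathcal E^*$, and Lemma 2 shows that every network attaining it is modular.

For the second inequality, form $F^0$ from $F$ by keeping only the largest input block of each neuron. Since $\|x\|\le\sqrt k$, this changes a neuron by at most $\sqrt k\,\delta$. By Cauchy–Schwarz over the neurons,
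$$\|F-F^0\|\le e:=\sqrt{k\,\mathcal E\cdot\mathrm{Mix}/2}\qquad\text{on }X.$$
The function $G=F^0-f$ is additive, say $G=\sum_jG_j(x_j)$, and $\|G\|\le e$ on $S$. By (B1), $Q_jG-G_j$ is constant. Each value of $Q_jG$ is an average over $S$, so $\|G_j(v)-G_j(v')\|\le2e$.

Hence $\|G\|\le(2k+1)e$ on $X$, and $\|F-f\|\le(2k+2)e$. This implies (1). Finally, when the network is modular and $F=f$, each $A_{jl}x_l$ with $l\ne j$ is constant on $X_l$. So $A$ is block diagonal. ∎

#### A.3.5 Proof that random training sets are balanced

**Lemma 5.** Let $\epsilon$ be as in Lemma 4. If $n\ge Ck\log(k/\alpha)$, then $S$ is $\epsilon$-balanced with probability at least $1-\alpha$.

**Proof.** Supersets of balanced sets are balanced. We therefore use just two independent batches, each of $N=\lceil C_1k\log(k/\alpha)\rceil$ examples, with $C_1$ chosen last. For a batch $B$, let $\hat{\mathbb E}_B$ be its empirical mean and $B'$ the other batch.

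*Step 1: additive functions.* Let $g=\sum_jg_j(x_j)$ and $a_{jv}=g_j(v)-\mathbb Eg_j$. Then $g-\mathbb Eg$ is the combination of centred indicators with coefficients $a_{jv}$. Also $\mathbb E[(s_{jv}-1)g]=a_{jv}$, so by (5),
$$\|a\|^2=\mathbb E\Big[g\sum_{j,v}a_{jv}(s_{jv}-1)\Big]\le C\|a\|\,\|g\|_{L^2}.$$
Let $\phi_j$ list an $L^2(P)$-orthonormal basis of the additive functions of $x_{-j}$, constants included. It has at most $k/p$ entries. The last bound shows that $\phi_j=R_j\xi$ for a matrix with $\|R_j\|_{\rm op}\le C$. In particular $\|\phi_j(x)\|\le C\sqrt k$.

The matrices
$$\Sigma^B_{jv}=\hat{\mathbb E}_B[s_{jv}\phi_j\phi_j^T]$$
have mean $I$. Apply Bernstein's inequality to their quadratic forms on a $1/4$-net of the unit sphere. Outside an event of probability $e^{Ck-N/C}$, all of them have spectrum in $[1/2,2]$. We work on this good event. Whenever we condition on $B$ below, we use only the part of it that concerns $B$.

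*Step 2: the weights.* We use each batch to correct the imbalance of the other. Put
$$\omega^B_{jv}(x)=\phi_j(x)^T(\Sigma^B_{jv})^{-1}\,\hat{\mathbb E}_{B'}[(1-s_{jv})\phi_j],\qquad \nu_{jv}(h)=\frac12\sum_B\hat{\mathbb E}_B\big[s_{jv}(1+\omega^B_{jv})\,h\big].$$
This is supported on the examples with $x_j=v$. Substitution gives
$$\nu_{jv}(\phi_j)=\frac12\sum_B\hat{\mathbb E}_B\,\phi_j,$$
which does not depend on $v$. So $\nu_{jv}$ has total mass one, and (B1) holds exactly.

*Step 3: positivity.* Choose $1\le L\le C$ such that $\mathbb E(|T_u|-L)_+^2\le p\epsilon^2/400$ for all unit $u$. This is possible because the left side is at most $\mathbb ET_u^4/L^2$. Put $\epsilon_1=p\epsilon^2/(200L^2)$.

Condition on $B$ and fix $x\in B$. Then $\omega^B_{jv}(x)$ is a mean of $N$ independent centred variables of sub-Gaussian norm at most $C\sqrt k$. By a union bound, all these numbers have absolute value at most $\epsilon_1$, except with probability $(4Nk/p)e^{-N/(Ck)}$.

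We work on this event too. Each $\nu_{jv}$ is then a probability measure, and is at most $2/p$ times the empirical measure of the $2N$ examples.

*Step 4: (B2) for fixed $j,v,u$.* By Bernstein's inequality, the empirical mean of $(|T_u|-L)_+^2$ is at most $p\epsilon^2/200$, except with probability $2e^{-N/C}$. Clipping $T_u$ to $[-L,L]$ then moves each of the two laws by at most $\epsilon/10$ in $W_2$.

Let $\Phi$ be the distribution function of $T_u$ under $P$. Since $u_j=0$, it has the unbiased estimate
$$\hat\Phi(y)=\frac12\sum_B\hat{\mathbb E}_B\big[s_{jv}\mathbb 1[T_u\le y]\big].$$
The integral $\int_{-L}^L|\hat\Phi-\Phi|$ has mean at most $2L/(p\sqrt N)$. Changing one example changes it by at most $L/(pN)$. By McDiarmid's inequality it is at most $\epsilon^2/(100L)$, except with probability $e^{-N/C}$.

The distribution function under $\nu_{jv}$ is within $\epsilon_1/p$ of $\hat\Phi$. So the clipped laws have $W_1\le\epsilon^2/(50L)$, and hence $W_2\le\sqrt{2LW_1}\le\epsilon/5$. The unclipped laws are therefore within $\epsilon/2$.

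*Step 5: (B3) for fixed $i,t,u$, in one direction.* Fix coefficients $a_{jv}$ with $\|a\|\le1$ and $\sum_va_{jv}=0$ for each $j$. The square root of the left side of (B3) is the supremum, over such $a$, of
$$\sum_{j,v}a_{jv}(Q_j\varphi-M_j\varphi)(v)=\frac12\sum_B\Big\{(\hat{\mathbb E}_B-\mathbb E)[Y]+\hat{\mathbb E}_{B'}[V_B]\Big\}.\tag{9}$$
Here
$$Y=\varphi\sum_{j,v}a_{jv}(s_{jv}-1),\qquad V_B=\sum_{j,v}a_{jv}(1-s_{jv})\,\theta^B_{jv}\cdot\phi_j,\qquad\theta^B_{jv}=(\Sigma^B_{jv})^{-1}\hat{\mathbb E}_B[s_{jv}\phi_j\varphi].$$
Since $|\varphi|\le|T_u|$, the variable $Y$ is a product of two sub-Gaussian variables, and $\|Y\|_{\psi_1}\le C$.

The vector $\theta^B_{jv}$ is a weighted least-squares coefficient. Therefore
$$\|\theta^B_{jv}\|^2\le2\,\hat{\mathbb E}_B[s_{jv}\varphi^2]\le\frac2p\sum_{v'\in X_i}\hat{\mathbb E}_B[s_{iv'}T_u^2]\le C .$$
The middle step uses $\sum_{v'}s_{iv'}\ge1$. The last uses Step 1 and the fact that $T_u$ lies in the span of $\phi_i$.

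Condition on $B$. Then $V_B$ is a centred quadratic form in $\xi$, whose matrix has nonzero rows $-a_{jv}(\theta^B_{jv})^TR_j$. Its Frobenius norm is at most $C$, so (5) gives $\|V_B\|_{\psi_1}\le C$. The batch $B'$ is independent of $B$, so Bernstein's inequality applies to both terms of (9). It bounds (9) by $\epsilon/2$, except with probability $8e^{-N/C}$.

*Step 6: uniformity.* Clipping the values of $t$ to $[-2\sqrt k,2\sqrt k]$ does not change $\varphi$. So $(u,t,a)$ ranges over a set of dimension at most $3k/p$ and diameter at most $C\sqrt k$.

Because the $\nu_{jv}$ are probability measures, the distance in (B2) and the quantity (9) are $Ck$-Lipschitz in these parameters. It suffices to apply Steps 4 and 5 on a net of mesh $\epsilon/(2Ck)$. Including the choices of $i,j,v$, this has at most $e^{Ck\log k}$ points.

The total failure probability is at most
$$e^{Ck\log k-N/C}+(4Nk/p)\,e^{-N/(Ck)}.$$
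This is at most $\alpha$ when $C_1$ is a large enough fixed power of $2K\kappa/\eta_0$. The lemma, and with it Theorem 3, follows. ∎

#### A.3.6 When the skip connection is unnecessary, and when generalisation fails

Throughout this subsection, $\beta=0$.

**Tasks that are not strictly monotone.** Let $X_j\subset\mathbb R$, let $f_j$ be scalar, and take $\gamma=0$. Let $V$ be the total variation of the slopes of the piecewise linear interpolant of $f_j$. A neuron contributes at most $|w||u|$ to this variation, so $\|f_j\|_j\ge V$ (Savarese et al., 2019).

If $f_j$ is not strictly monotone, its slope vanishes or changes sign somewhere. Build the interpolant outwards from that place, with right-facing neurons on the right and left-facing neurons on the left. This costs exactly $V$ and uses no skip connection.

**Proof of Theorem 4(a).** The input weights of a minimiser lie in the span of the differences of training points. Otherwise, projecting them onto this span and adjusting the biases would lower the energy. The span has dimension at most $k-1$.

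A minimiser that is correct on $X$ also has least energy among networks correct on $X$. By Theorem 2 it is modular. Since no $f_j$ is affine, it has a neuron with nonzero input weights of each of the $k$ types. These weights span at least $k$ dimensions, a contradiction. ∎

**Proof of Theorem 4(b).** Let $\mathbf e_j$ be the $j$-th basis vector. A plain network correct on $X$ has
$$2=F_j(\mathbf e_j)-F_j(0)\le\sum_i|w_{ij}||u_{ij}|.$$
Summing over $j$ shows that its cost is at least $2k$. We fit $S=\{x^1,\dots,x^n\}$ for less.

Let $\pi(v)=v-\frac32v_+$, applied to each coordinate, and put $u^a=\pi(x^a)$. For $a\ne a'$, the quantity $u^a\cdot(x^a-x^{a'})$ is a sum of $k$ independent terms in $[-1,2]$ with mean $1/6$. By Hoeffding's inequality, all these sums are positive except with probability $n^2e^{-k/162}\to0$. They are multiples of $1/2$, so they are then at least $1/2$.

Put $h_a=u^a\cdot x^a-\frac12$. On $S$,
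$$(h_a-u^a\cdot x)_+=h_a-u^a\cdot x+\tfrac12\mathbb 1[x=x^a].$$
Give this neuron the output weights $-2\epsilon u^a$. Up to a constant, the $n$ neurons together compute $Jx-\epsilon\pi(x)$ on $S$, where $J=2\epsilon\sum_au^a(u^a)^T$. Their cost is $\operatorname{tr}J$.

For small $\epsilon>0$, the matrix $(1+\epsilon)I-J$ is positive semidefinite. Always-active neurons implement it at cost $(1+\epsilon)k-\operatorname{tr}J$. Finally add $(1-\frac32\epsilon)x_+$. The resulting network computes $x+x_+$ on $S$, at total cost $(2-\epsilon/2)k<2k$. ∎

**Proof of Theorem 4(c).** Write $x_1=(s,t)$ and take
$$X_1=\{(0,t):t=-2,\dots,2\}\cup\{(\pm1,0)\},\qquad f_1=(t+1)_++t_++(t-1)_+-s_+ .$$
The other factors form a string $y\in\{\pm1\}^{k-1}$. Halving all inputs puts them in the unit ball and only rescales costs.

Consider the functional
$$\Gamma(g)=[g(0,2)-g(0,1)-g(0,-1)+g(0,-2)]-[g(1,0)-2g(0,0)+g(-1,0)].$$
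It vanishes on affine functions. For a neuron with $y$ fixed, both brackets lie in $[0,\|u\|]$, so $|\Gamma(z)|\le\|u\|$. Since $\Gamma(f_1)=4$, any network correct on $X$ costs at least 4.

With probability tending to one, the training strings $y^a$ are distinct. Let $I$ index the examples with $s\ne1$. For $a\in I$, put $\ell_a(y)=y\cdot y^a-(k-2)$, whose positive part is the indicator of $y^a$. Put $\ell_0=M+\sum_{a\in I}\ell_a$, with $M\ge0$ large enough that $\ell_0\ge0$. Then
$$\sum_{a\in I\cup\{0\}}|\ell_a|=M+2-2s_+\qquad\text{on }S.$$

Let $m=|I|+1$. For small $\epsilon>0$, put $\mu=\epsilon(M+2)/(4m)$. On $S$,
$$G:=\frac1{4m}\sum_{a\in I\cup\{0\}}\big[(t+\epsilon\ell_a)_++(t-\epsilon\ell_a)_+\big]=\frac{t_+}2+\mu\,\mathbb 1[t=0]-\frac\epsilon{2m}s_+ .$$
The network $G$ costs $\frac12+O(\epsilon^2)$. Since $\mathbb 1[t=0]=(t+1)_+-2t_++(t-1)_+$, on $S$ we have
$$f_1=G+(1-\mu)\big[(t+1)_++(t-1)_+\big]+\Big(\frac12+2\mu\Big)t_+-\Big(1-\frac\epsilon{2m}\Big)s_+ .$$
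This network costs $4-\epsilon/(2m)+O(\epsilon^2)$, which is less than 4 for small $\epsilon$. ∎
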